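# Anti-concentration of Gaussian Min–Max Statistics under Arbitrary Covariance, and Exact Inference for Stable Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a noisy signal stays within a tolerance on some window is decided by a min–max statistic. Calibrating such a statistic requires an anti-concentration inequality. For singular covariances, such as those of kernel estimators, the available bounds grow linearly in the number $m$ of windows. We determine the true growth. For a Gaussian matrix with arbitrary mean and arbitrary dependence between its $m$ rows, the density of the smallest row maximum is at most $m^{1/k}$ up to logarithms, provided that no convex combination of $k$ entries of one row is nearly constant. A matching lower bound gives the exact worst-case exponent for every covariance matrix of the rows. When such combinations have at least inverse polylogarithmic variance, the central limit theorem for the min–max of a sum of $n$ random matrices holds up to $m=\exp\{(\log n)^{2+o(1)}\}$ rows and can fail from that size on. For centered sums it holds away from zero without any condition on the correlations. As an application, we obtain asymptotically exact tests and confidence intervals for stable intervals in non-stationary time series.

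## 1 Introduction

Many statistical questions involve two quantifiers. A process has a stable period if there is a window in which every value of the signal is small. A partially identified model fits the data if there is a parameter at which every moment inequality holds. In both cases the natural statistic is a minimum of maxima.

Our starting point is the problem of Heinrichs (2026a). One observes

$$X_{i,n}=\mu(i/n)+\varepsilon_{i,n},\qquad i=1,\dots,n,$$

and considers a signal $d$, either the deviation of $\mu$ from a reference curve or its derivative. The target is

$$d_\infty=\inf_t\ \sup_{s\in[t,t+\delta]}|d(s)|,$$

and rejecting $H_0:d_\infty\ge\Delta$ certifies a stable interval of length $\delta$. Heinrichs bounds the error of the plug-in estimator by a supremum and calibrates that supremum. His limit theorem is therefore an inequality. In his simulation with a linear trend and $n=1000$, the rejection rate at the null boundary is $0.000$ at nominal level $0.05$.

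Calibrating the inf-sup itself leads to a basic question about Gaussian vectors. After discretization, the statistic has the form

$$T(y)=\min_{i\le m}\ \max_{j\le p}\ y_{ij},$$

with one row for each window. A Gaussian coupling yields an approximation of distribution functions once the Gaussian version $T(Y)$ is known not to concentrate on short intervals. Here $m$ is a power of $n$ and the rows overlap. Neighboring entries are almost perfectly correlated, and derivative estimators also produce negative correlations. How large can the density of $T(Y)$ be under such a covariance?

For a single row with unit variances, Nazarov's inequality gives the bound $C\sqrt{\log(2p)}$ under every covariance (Nazarov, 2003; Klivans et al., 2008). It underlies the high-dimensional central limit theorem of Chernozhukov et al. (2013, 2017), which now has essentially optimal rates without covariance restrictions (Chernozhukov et al., 2026; Lopes and Masini, 2026). Much less is known for several rows. Belloni et al. (2018) prove a coupling for min–max statistics and an anti-concentration bound of order $m\sqrt{\log p}$. For large $m$ they propose to estimate the anti-concentration constant from the data. The Kolmogorov bounds of Peccati and Turchi (2021) carry a factor $m^{2/3}$. For stable intervals, Heinrichs (2026b) avoids the question by a covering argument and a union bound, which is again conservative in general.

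Our main result, Theorem 3, answers the question. Suppose the entries have unit variance, and let $\kappa_k$ be the smallest standard deviation of a convex combination of $k$ entries of one row. Then, for every $k$,

$$\sup_x\ \mathbb P\big(|T(Y)-x|\le\epsilon\big)\le\epsilon\,m^{1/k}\Big(\frac{Ck\log(3mp)}{\kappa_k}\Big)^{k+11}.$$

Nothing is assumed about the means, the eigenvalues of the covariance, or the dependence between rows. The case $k=1$ is the known linear growth. The inequality has four consequences.

- **The exact exponent.** For every fixed covariance matrix of the rows, the worst-case density is $m^{1/k^*+o(1)}$, where $k^*=\sup\{k:\kappa_k>0\}$. Short positive linear dependences are the only source of polynomially large densities (Theorem 4).
- **The critical dimension.** If $1/\kappa_k$ is at most polylogarithmic, Gaussian approximation holds up to $\log m=(\log n)^{2+o(1)}$, and the exponent $2$ is sharp (Theorem 6). Maxima, by contrast, tolerate dimension $\exp(n^c)$.
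- **Centered sums.** In the same range, the approximation holds away from zero under arbitrary correlations (Corollary 7).
- **Stable intervals.** Heinrichs' statistic admits an asymptotically exact calibration for every window length, with no conditions on extremal sets or on the maximizers of the long-run variance (Theorem 1).

The proof of the inequality has two parts. We first show that points close to $k$ essentially independent facets of a polytope are rare. Near any other boundary point, the polytope contains a cone of controlled Gaussian measure. A random rotation then has a fair chance to enter the polytope and stay there. Rotations preserve Gaussian measure, so such entries cannot be frequent, however many polytopes there are.

Section 2 describes the time series model, and Section 3 gives the exact calibration. Section 4 contains the general theory and can be read independently. All proofs are in Section 5.

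## 2 The Stable-interval Model and Its Estimator

### 2.1 Signal and Plug-in Statistic

Let $\nu=0$ denote the level case $d=\mu-g$, where $g$ is a known Lipschitz function. Let $\nu=1$ denote the derivative case $d=\mu'$, and put $g=0$ there. Fix a compact interval $I\subset(0,1)$. For $0\le\delta\le|I|$ define

$$\mathcal M(f)=\inf_{[t,t+\delta]\subset I}\ \sup_{s\in[t,t+\delta]}|f(s)|,\qquad d_\infty=\mathcal M(d).$$

This agrees with the functional of Heinrichs (2026a) whenever $I$ contains an optimal window. The map $\mathcal M$ is $1$-Lipschitz for the supremum norm $\|\cdot\|_I$.

Let the kernel $K$ be a symmetric, continuously differentiable probability density supported on $[-1,1]$. We use Heinrichs' estimators. For $\nu=0$ this is the jackknife $2\hat\mu_{h/\sqrt2}-\hat\mu_h$ of the local linear estimator, and for $\nu=1$ it is the local linear slope. In both cases write

$$\hat d_h(s)=\sum_{i=1}^nw_i(s)X_{i,n}-g(s),\qquad \hat d_{n,\infty}=\mathcal M(\hat d_h),\qquad r_n=\sqrt{nh^{1+2\nu}}.$$

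The function $\mu$ and the window length $\delta$ may depend on $n$.

**Assumption 1.** The functions $\mu'$ and $\mu''$, and the Lipschitz constant of $\mu''$, are bounded uniformly in $n$. Moreover, $d_\infty\ge\Delta_0$ for a constant $\Delta_0>0$, and $h=n^{-\beta}$ with $1/7<\beta<1/3$.

### 2.2 Errors and Long-run Variance

**Assumption 2.** There is a continuous function $\sigma:[0,1]\to(0,\infty)$ with the following properties.

1. On a suitable probability space there are independent standard normal variables $V_1,\dots,V_n$ such that
$$\max_{j\le n}\Big|\sum_{i\le j}\{\varepsilon_{i,n}-\sigma(i/n)V_i\}\Big|=O_{\mathbb P}(n^{1/3}).$$
2. An estimator $\hat\sigma$ satisfies $\sup_t|\hat\sigma(t)-\sigma(t)|=O_{\mathbb P}(n^{-c})$ on a neighborhood of $I$, for some $c>0$.

For locally stationary errors with geometrically decaying physical dependence of order four, part 1 follows from Wu and Zhou (2011, Corollary 2), and $\sigma^2$ is the local long-run variance. For part 2, see Bücher et al. (2021, Theorem 6.4).

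## 3 Exact Calibration and the Stable-interval Test

Let $\tilde d$ be the estimator with the larger bandwidth $n^{-1/7}$. Resampling around an oversmoothed pilot goes back to Härdle and Marron (1991). Draw standard normal variables $V_i^*$, independent of each other and of the data, and set

$$G^*(s)=\sum_{i=1}^nw_i(s)\hat\sigma(i/n)V_i^*,\qquad R_n^*=r_n\{\mathcal M(\tilde d+G^*)-\mathcal M(\tilde d)\}.$$

Let $F_n^*$ be the conditional distribution function of $R_n^*$ given the data, and let $q_\alpha^*$ be its $\alpha$-quantile. Put $\hat R_n=r_n(\hat d_{n,\infty}-d_\infty)$.

**Theorem 1 (Exact calibration of the inf-sup statistic).** *Under Assumptions 1 and 2,*

$$\sup_x\big|F_n^*(x)-\mathbb P(\hat R_n\le x)\big|\xrightarrow{\ \mathbb P\ }0,\qquad \mathbb P(\hat R_n\le q_\alpha^*)\to\alpha$$

*for every $\alpha\in(0,1)$. Both $\hat R_n$ and $q_\alpha^*$ are $O_{\mathbb P}(\sqrt{\log n})$.*

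We reject $H_0:d_\infty\ge\Delta$ if $r_n(\hat d_{n,\infty}-\Delta)\le q_\alpha^*$.

**Corollary 2.** *Under the same assumptions, the rejection probability has upper limit at most $\alpha$ under $H_0$, and it converges to $\alpha$ whenever $d_\infty=\Delta$. It converges to one if $r_n(\Delta-d_\infty)/\sqrt{\log n}\to\infty$. The interval*

$$\big[\hat d_{n,\infty}-q^*_{1-\alpha/2}/r_n,\ \ \hat d_{n,\infty}-q^*_{\alpha/2}/r_n\big)$$

*covers $d_\infty$ with probability tending to $1-\alpha$.*

Since $\mu$ and $\delta$ may vary with $n$, the result covers plateaus, isolated contacts, nearly tied windows and shrinking windows. The statistic need not have a limit law. As in Heinrichs (2026a), the estimator is undersmoothed, and we make no claim of optimal power.

## 4 Approximation Theory for Min–Max Statistics

Throughout, $N=\max\{mp,3\}$. The letter $C$ denotes absolute constants, and subscripts indicate dependence on parameters.

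### 4.1 A Nazarov-type Inequality

Let $Y=(Y_{ij})$ be an $m\times p$ matrix with jointly Gaussian entries and standard deviations $\sigma_{ij}\ge\underline\sigma>0$. Let $\Lambda_k$ be the set of probability vectors in $\mathbb R^p$ with at most $k$ nonzero coordinates. Define

$$\kappa_k=\min_{i\le m,\ \lambda\in\Lambda_k}\operatorname{sd}\Big(\sum_j\lambda_j\frac{Y_{ij}}{\sigma_{ij}}\Big),\qquad
\kappa_k(x)=1\wedge\min_{i\le m,\ \lambda\in\Lambda_k}\Big\|\sum_j\lambda_j\frac{Y_{ij}-x}{\sigma_{ij}}\Big\|_{L^2}.$$

Both quantities are nonincreasing in $k$, and $\kappa_k(x)\ge\kappa_k$. The second is small only if some combination is nearly constant at the particular level $x$.

**Theorem 3 (Anti-concentration of Gaussian min–max statistics).** *For all $k\in\mathbb N$, $x\in\mathbb R$ and $\epsilon>0$,*

$$\mathbb P\big(|T(Y)-x|\le\epsilon\big)\le\epsilon A_k(x),\qquad A_k(x)=\frac{m^{1/k}}{\underline\sigma}\Big(\frac{Ck\log N}{\kappa_k(x)}\Big)^{k+11}.$$

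If the correlations within each row are nonnegative, then $\kappa_k^2\ge1/k$. If the correlation matrix of any $k$ entries of a row has eigenvalues at least $c$, then $\kappa_k^2\ge c/k$. Lemma 8 treats kernel estimators, which need not satisfy either condition. Geometrically, the theorem bounds the Gaussian surface area of a union of $m$ polytopes in any dimension.

For a $p\times p$ correlation matrix $\Sigma$, let $Q_m(\Sigma)$ be the supremum of $\epsilon^{-1}\mathbb P(|T(Y)-x|\le\epsilon)$ over $x$, $\epsilon$ and all Gaussian $m\times p$ matrices whose rows have covariance $\Sigma$. In this class, $\kappa_k$ depends only on $\Sigma$.

**Theorem 4 (Sharpness for every covariance).** *For all $\Sigma$, $m$ and $k$,*

$$c_k\min\Big\{m^{1/k},\frac1{\kappa_{k+1}}\Big\}\le Q_m(\Sigma)\le m^{1/k}\Big(\frac{Ck\log N}{\kappa_k}\Big)^{k+11},$$

*where $c_k>0$. Consequently, as $m\to\infty$:*

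1. *For fixed $\Sigma$, we have $Q_m(\Sigma)=m^{1/k^*+o(1)}$, where $k^*=\sup\{k:\kappa_k>0\}$ and $1/\infty=0$.*
2. *For a sequence $\Sigma_m$ with $\log p\le m^{o(1)}$, we have $Q_m(\Sigma_m)=m^{o(1)}$ if and only if $\kappa_k=m^{-o(1)}$ for every fixed $k$.*

### 4.2 Gaussian Approximation and the Critical Number of Rows

Let $\xi_1,\dots,\xi_n$ be independent random $m\times p$ matrices. Put

$$S=\frac1{\sqrt n}\sum_{l=1}^n\xi_l,\qquad B^3=\frac1n\sum_{l=1}^n\mathbb E\|\xi_l-\mathbb E\xi_l\|_\infty^3,$$

where $\|\cdot\|_\infty$ is the largest absolute entry. Let $Y$ be Gaussian with the mean and covariance of $S$, and write

$$\mathcal D_n(x)=\big|\mathbb P(T(S)\le x)-\mathbb P(T(Y)\le x)\big|.$$

The passage from anti-concentration to approximation is standard. It uses the smoothing of Belloni et al. (2018), and we record the form we need.

**Proposition 5.** *Suppose that $\mathbb P(|T(Y)-x|\le\epsilon)\le A\epsilon$ for all $\epsilon>0$. Then*

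$$\mathcal D_n(x)\le C\big(A^6B^6\log^7N/n\big)^{1/8}.$$

*If $Y'$ is Gaussian with the mean of $Y$, and their covariances differ entrywise by at most $\varrho$, then*

$$\big|\mathbb P(T(Y')\le x)-\mathbb P(T(Y)\le x)\big|\le C(A^2\varrho\log N)^{1/3}.$$

For a fixed $q\ge1$, consider the conditions

$$\underline\sigma\ge1,\qquad \max\big\{B,\ \log p,\ 1/\kappa_{\lceil\log n\rceil}(x)\big\}\le(\log n)^q.\tag{1}$$

**Theorem 6 (The critical number of rows).**

1. *There is $c_q>0$ such that, for $n\ge n_0(q)$, condition (1) and*
$$\log m\le c_q(\log n)^2/\log\log n$$
*imply $\mathcal D_n(x)\le n^{-1/10}$. If (1) holds and $\log m=o((\log n)^2/\log\log n)$, then $\mathcal D_n(x)\le n^{-1/8+o(1)}$. Both bounds are uniform in the $x$ satisfying (1).*
2. *For all large $n$ there are i.i.d. matrices, whose entries have unit variance, that satisfy (1) with $q=1$ for every $x$ and have*
$$\log m\le C(\log n)^2\log\log n,\qquad \mathbb P(T(S)\le0)=1,\qquad \mathbb P(T(Y)\le0)\to0.$$

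In part 2, every convex combination within a row, of any length, has standard deviation at least $1/\log n$. Yet by Proposition 5 the anti-concentration constant is at least $\exp\{(\log m)^{1/2-o(1)}\}$. Optimizing Theorem 3 over $k$ gives the upper bound $\exp\{(\log m)^{1/2+o(1)}\}$. Thus no bound polylogarithmic in $m$ holds under (1).

The two parts leave a factor $(\log\log n)^2$ in $\log m$ undecided. We have not optimized the power of $n$ in part 1.

### 4.3 Consequences for Centered Sums

If $\mathbb ES=0$ and all variances equal one, each combination in the definition of $\kappa_k(x)$ has mean $-x$. Hence $\kappa_k(x)\ge\min\{1,|x|\}$ for all $k$, and Theorem 6 gives the following.

**Corollary 7 (Arbitrary correlations).** *Let the entries of $S$ have mean zero and variance one. Suppose that $\max\{B,\log p\}\le(\log n)^q$ and $\log m=o((\log n)^2/\log\log n)$. Then*

$$\sup_{|x|\ge(\log n)^{-q}}\mathcal D_n(x)\le n^{-1/8+o(1)}.$$

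The same holds for $\min_i\max_j|S_{ij}|$, by appending the negative of each entry to its row. By the second bound of Proposition 5, the Gaussian multiplier bootstrap is consistent on this range of $x$ whenever the sample covariance converges entrywise at a polynomial rate.

The point zero must be excluded. Let $U$ be a normalized sum of $n$ independent uniform vectors in $\{-1,1\}^2$. For each of its $(n+1)^2$ possible values $b$, take a unit vector $v_b\perp b$ and the row $(\langle v_b,U\rangle,-\langle v_b,U\rangle)$. Then $T(S)=0$, whereas $T(Y)>0$ almost surely.

## 5 Proofs

### 5.1 Proofs of Section 3

In this subsection, constants may depend on the quantities in Assumptions 1 and 2, and $n$ is large. We use the following properties of the weights, uniformly in $s\in I$:

$$\begin{gathered}w_i(s)=0\ \text{ if }|i/n-s|>h,\qquad \sum_iw_i(s)P(i/n)=P^{(\nu)}(s)\ \text{ for affine }P,\\
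\max_i|w_i(s)|+\sum_i|w_{i+1}(s)-w_i(s)|+h\max_i|w_i'(s)|\le\frac{C}{nh^{1+\nu}}.\end{gathered}\tag{2}$$

They follow from the normal equations, whose normalized design matrix is $\operatorname{diag}(1,\int x^2K)+O(1/(nh))$. The symmetry of $K$, together with the jackknife when $\nu=0$, also gives $\sum_iw_i(s)(i/n-s)^2=O(h^{1-\nu}/n)$. Taylor's formula then bounds the bias by $O(h^{3-\nu})$.

Let $G(s)=\sum_iw_i(s)\sigma(i/n)V_i$. For $s\in I$ with $|d(s)|\ge\Delta_0/2$, put

$$Y_s=r_n\{|d(s)|+\operatorname{sgn}(d(s))\,G(s)\}.$$

**Lemma 8.** *We have $\operatorname{Var}(Y_s)\le C$. For fixed $k$ and large $n$, every convex combination of $k$ variables $Y_s$ has variance at least $ck^{-5}$.*

**Proof.** The upper bound follows from (2). Consider points $s_1,\dots,s_k$ with weights $\lambda_j$. The set $\bigcup_j[s_j-h,s_j+h]$ has a connected component $J$ whose points $s_j$ carry total weight at least $1/k$. Its length is at most $2kh$. Since $d$ is Lipschitz, $d(s_j)$ has the same sign for all $s_j\in J$.

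Put $W_i=\sum_j\lambda_j\operatorname{sgn}(d(s_j))w_i(s_j)$ and $P(t)=(t-\min J)^\nu$. By (2),

$$\Big|\sum_{i/n\in J}W_iP(i/n)\Big|=\sum_{s_j\in J}\lambda_j\ge\frac1k,\qquad \sum_{i/n\in J}P(i/n)^2\le Ck^3r_n^2.$$

The Cauchy–Schwarz inequality gives $r_n^2\sum_iW_i^2\ge ck^{-5}$, and $\sigma$ is bounded away from zero. ∎

**Proof of Theorem 1.** For deterministic $c_i$, the bounds in (2) and a Gaussian union bound on a grid of mesh $n^{-2}$ give

$$r_n\,\mathbb E\Big\|\sum_iw_i(\cdot)c_iV_i\Big\|_I\le C\sqrt{\log n}\,\max_i|c_i|.\tag{3}$$

Summation by parts, Assumption 2 and the bias bound yield

$$r_n\|\hat d_h-d-G\|_I=O_{\mathbb P}\big(n^{1/3}(nh)^{-1/2}+(nh^7)^{1/2}\big).$$

The same estimates at bandwidth $n^{-1/7}$ give

$$r_n\|\tilde d-d\|_I=O_{\mathbb P}\big((hn^{1/7})^{1/2+\nu}\sqrt{\log n}\big).$$

Define $G'$ like $G$, with $V_i^*$ in place of $V_i$. Applied conditionally on the data, (3) shows that $r_n\|G^*-G'\|_I$ is also polynomially small in probability.

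Put $R_n=r_n\{\mathcal M(d+G)-d_\infty\}$, and define $R_n'$ likewise from $G'$. Both have the same distribution function $F_n$, and $R_n'$ is independent of the data. Since $\mathcal M$ is $1$-Lipschitz, there is $c\in(0,1)$ with

$$|\hat R_n-R_n|+|R_n^*-R_n'|=o_{\mathbb P}(n^{-c}).\tag{4}$$

We claim that

$$\sup_x\mathbb P(|R_n-x|\le n^{-c})\to0.\tag{5}$$

Restrict $\mathcal M$ to $n^2$ equally spaced starting points, with $n^2$ equally spaced points in each window. By (2), the Lipschitz constant of $r_n(d+G)$ is $O_{\mathbb P}(n)$. The restriction therefore changes $R_n$ by $O_{\mathbb P}(1/n)$.

Every window has a grid point with $|d|\ge3\Delta_0/4$. By (3), $\|G\|_I<\Delta_0/8$ with probability tending to one. On this event, points with $|d|<\Delta_0/2$ never attain the maximum of a window, and at all other points $r_n|d+G|=Y_s$.

On the same event, the discretized value of $r_n\mathcal M(d+G)$ therefore equals $T(Y)$ for a Gaussian matrix of variables $Y_s$. Padding short rows by repetition, we have $m=p=n^2$. Lemma 8 bounds both $\underline\sigma$ and $\kappa_k$ away from zero for fixed $k$. Theorem 3 gives

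$$\sup_x\mathbb P(|T(Y)-x|\le2n^{-c})\le C_k\,n^{2/k-c}(\log n)^{k+11}.$$

Choosing $k>2/c$ proves (5).

By (4), (5) and Markov's inequality, the distribution function of $\hat R_n$ is uniformly $o(1)$-close to $F_n$, and $F_n^*$ is uniformly $o_{\mathbb P}(1)$-close to $F_n$. This is the first assertion.

For small fixed $u>0$, it follows that $F_n^{-1}(\alpha-u)\le q_\alpha^*\le F_n^{-1}(\alpha+u)$ with probability tending to one. The largest jump of $F_n$ tends to zero by (5), so $\mathbb P(\hat R_n\le F_n^{-1}(\alpha\pm u))\to\alpha\pm u$. Letting $u\downarrow0$ gives the second assertion. The last follows from (3) and (4). ∎

**Proof of Corollary 2.** The test rejects exactly when $\hat R_n\le q_\alpha^*+r_n(\Delta-d_\infty)$. The interval covers exactly when $q^*_{\alpha/2}<\hat R_n\le q^*_{1-\alpha/2}$. Apply Theorem 1. ∎

### 5.2 Proofs of Section 4

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, with density $\varphi$. Write $|\cdot|$ for the Euclidean norm and $P_H$ for the orthogonal projection onto $H$.

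Consider affine functions $\ell_j(z)=\langle v_j,z\rangle-b_j$, $j\le p$, with $|v_j|=1$. The nearly active indices at $z$ are

$$\mathcal A_\eta(z)=\{j:\ell_j(z)\ge-\eta\}.$$

Given $k\in\mathbb N$ and $\tau\in(0,1)$, call an index set *flat* if all its vectors $v_j$ lie within distance $\tau$ of one linear subspace of dimension at most $k-1$.

The next lemma bounds the measure of approximate corners. Exact faces can be counted through their disjoint normal cones, as in Nazarov's argument and in Gao and Zhang (2026). For approximate corners we construct a smooth expanding map instead. Its log-determinant term is borrowed from optimal design (Kiefer and Wolfowitz, 1960).

**Lemma 9 (Corners are rare).** *Let $L\ge1$, $\eta>0$ and $\rho=4(1+k+\log p)/\tau^2$. The set*

$$\mathcal B=\Big\{z:\ \max_j\ell_j(z)\le\eta,\quad \max_j|\langle v_j,z\rangle|\le L,\quad \mathcal A_\eta(z)\text{ is not flat}\Big\}$$

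*satisfies $\gamma(\mathcal B)\le5(8k\rho^3L\eta)^k$.*

**Proof.** We may assume $D\ge k$, since otherwise every index set is flat. For $\lambda\in[0,\infty)^p$ put

$$s=\sum_j\lambda_j,\qquad M=\sum_j\lambda_jv_jv_j^\top,\qquad \Gamma=(I+\rho M)^{-1},$$

$$\mathcal R(\lambda)=\sum_j(\lambda_j\log\lambda_j-\lambda_j)+\frac{s^2}2-\log\det(I+\rho M).$$

The function $\mathcal R$ is strictly convex and grows superlinearly. Its $j$th partial derivative tends to $-\infty$ as $\lambda_j\downarrow0$. Hence $\eta^{-1}\sum_j\lambda_j\ell_j(z)-\mathcal R(\lambda)$ has a unique maximizer $\lambda(z)$, with positive coordinates. It satisfies

$$\log\lambda_j+s-\rho\,v_j^\top\Gamma v_j=\ell_j(z)/\eta,\qquad j\le p.\tag{6}$$

The Hessian of $\mathcal R$ is positive definite, so $\lambda(z)$ is smooth by the implicit function theorem. Let $V$ have columns $v_j$, and put $u(z)=V\lambda(z)$. Differentiating (6) gives

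$$u'(z)=\eta^{-1}V(\nabla^2\mathcal R)^{-1}V^\top\succeq0\qquad\text{for all }z.\tag{7}$$

*A lower bound for $u'$.* For $y\in\mathbb R^p$,

$$y^\top\nabla^2\mathcal R\,y=\sum_j\frac{y_j^2}{\lambda_j}+\Big(\sum_jy_j\Big)^2+\rho^2\sum_{j,l}y_jy_l(v_j^\top\Gamma v_l)^2.$$

The second term is at most $s\sum_jy_j^2/\lambda_j$. For the third, use $2|y_jy_l|\le y_j^2\lambda_l/\lambda_j+y_l^2\lambda_j/\lambda_l$ and $\rho\Gamma M\Gamma\preceq I$. This bounds it by

$$\rho^2\sum_j\frac{y_j^2}{\lambda_j}\,v_j^\top\Gamma M\Gamma v_j\le\rho\sum_j\frac{y_j^2}{\lambda_j}.$$

Now let $z\in\mathcal B$. By (6), $\lambda_j\le e^{1+\rho-s}$. Thus $se^s\le pe^{1+\rho}$, and so $s\le2\rho$. It follows that $\nabla^2\mathcal R\preceq4\rho\operatorname{diag}(1/\lambda_j)$, and (7) gives

$$u'(z)\succeq M/(4\rho\eta).\tag{8}$$

*The spectrum of $M$.* Let $\pi_1\ge\dots\ge\pi_D\ge0$ be the eigenvalues of $M$ at $z\in\mathcal B$. We claim that

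$$\sum_{l\ge k}\pi_l>1/\rho.\tag{9}$$

Suppose not. Then $\operatorname{tr}(\rho M\Gamma)=\sum_l\rho\pi_l/(1+\rho\pi_l)\le k$. Multiply (6) by $\lambda_j$, sum over $j$ and apply Jensen's inequality to obtain

$$s\log(s/p)+s^2\le s+k.$$

This forces $s\le1+k+\log p$.

Let $H$ be spanned by the first $k-1$ eigenvectors. The remaining eigenvalues are at most $1/\rho$, so $\Gamma\succeq\frac12P_{H^\perp}$. For $j\in\mathcal A_\eta(z)$, equation (6) and $\log\lambda_j\le s-1$ give

$$\frac\rho2\operatorname{dist}(v_j,H)^2\le\rho\,v_j^\top\Gamma v_j\le2s\le\frac{\rho\tau^2}2.$$

So $\mathcal A_\eta(z)$ is flat. This contradiction proves (9).

*Change of variables.* Put $\Psi(z)=z+u(z)/(2\rho L)$. By (7), $\langle\Psi(z)-\Psi(z'),z-z'\rangle\ge|z-z'|^2$, so $\Psi$ is injective.

On $\mathcal B$ we have $|u(z)|\le2\rho$ and $|\langle u(z),z\rangle|\le2\rho L$. Therefore $\varphi(\Psi(z))\ge e^{-3/2}\varphi(z)\ge\varphi(z)/5$. With $t=(8\rho^2L\eta)^{-1}$, inequality (8) yields

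$$\det\Psi'(z)\ge\prod_l(1+t\pi_l)\ge\frac{t^k}{k!}\sum_{l_1,\dots,l_k\text{ distinct}}\pi_{l_1}\cdots\pi_{l_k}\ge\Big(\frac t{k\rho}\Big)^k.$$

For the last step, sum over one index at a time. Each sum omits at most $k-1$ eigenvalues, so it exceeds $1/\rho$ by (9). The lemma now follows from $\int_{\mathcal B}\varphi(\Psi)\det\Psi'=\gamma(\Psi(\mathcal B))\le1$. ∎

**Proof of Theorem 3.** Let $\kappa=\kappa_k(x)>0$. Write $(Y_{ij}-x)/\sigma_{ij}=\ell_{ij}(Z)$, where $Z\sim\gamma$ and $\ell_{ij}(z)=\langle v_{ij},z\rangle-b_{ij}$ with $|v_{ij}|=1$. Put $f_i=\max_j\ell_{ij}$ and $F=\min_if_i$.

Since $|T(Y)-x|\le\epsilon$ implies $|F(Z)|\le\epsilon/\underline\sigma$, it suffices to bound $\gamma(|F|\le\epsilon)$. Set

$$L=\sqrt{10k\log N},\qquad a=\frac\kappa{4L},\qquad \tau=\frac a{8L},\qquad \eta=\frac{m^{-1/k}}{32k\rho^3L},$$

with $\rho$ as in Lemma 9. Then $\eta\le\tau$ and $\rho\le C(L^2/\kappa)^3$, so

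$$1/\eta\le Cm^{1/k}(L^2/\kappa)^{11}.\tag{10}$$

We may assume $\epsilon<\eta/2$, because otherwise the assertion is trivial by (10).

*Step 1: Large projections.* Let $\Omega$ be the set of $z$ such that $|P_Ez|\le L$ for every subspace $E$ spanned by at most $k$ vectors of one row. There are at most $N^k$ such subspaces.

Fix $E$ and $(i,j)$, and choose an orthonormal basis of $E'=E+\mathbb Rv_{ij}$ that starts with $v_{ij}$. Markov's inequality for $\exp(|P_{E'}z|^2/4)$ gives

$$\gamma\big(|\ell_{ij}|\le\epsilon,\ |P_Ez|>L\big)\le e^{-L^2/4}\,2^{k/2}\int_{|t-b_{ij}|\le\epsilon}\frac{e^{-t^2/4}}{\sqrt{2\pi}}\,dt\le\epsilon\,2^{k/2}N^{-5k/2}.$$

If $|F|\le\epsilon$, then $|\ell_{ij}|\le\epsilon$ for some $(i,j)$. Summing over at most $N^{k+1}$ choices, we obtain

$$\gamma(\{|F|\le\epsilon\}\setminus\Omega)\le\epsilon.\tag{11}$$

*Step 2: Corners.* Let $\mathcal B_i$ be the set of $z\in\Omega$ such that $|f_i(z)|\le\epsilon$ and the set $\mathcal A_\eta(z)$ of row $i$ is not flat. Let $j(z)$ be the first index attaining $f_i(z)$. Following Nazarov, move along the outer normal:

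$$\Pi_t(z)=z+tv_{ij(z)},\qquad 0\le t\le\eta.$$

This raises $\ell_{ij(z)}$ by $t$ and changes every other $\ell_{ij}$ by at most $t$. Hence $f_i(\Pi_tz)=f_i(z)+t$ and $j(\Pi_tz)=j(z)$. So $\Pi_t$ is an injective piecewise translation. As $\eta L\le1$, it lowers $\varphi$ by a factor of at most $5$ on $\Omega$.

Moreover, $\mathcal A_{2\eta}(\Pi_tz)\supset\mathcal A_\eta(z)$. Thus $\Pi_t\mathcal B_i$ lies in the set of Lemma 9 with parameters $2L$ and $2\eta$. The images for $t\in\{0,3\epsilon,6\epsilon,\dots\}\cap[0,\eta]$ are disjoint, and there are at least $\eta/(3\epsilon)$ of them. Therefore

$$\sum_{i=1}^m\gamma(\mathcal B_i)\le m\cdot\frac{3\epsilon}\eta\cdot25\,(32k\rho^3L\eta)^k=\frac{75\epsilon}\eta.\tag{12}$$

*Step 3: Directions of descent.* Let $\mathcal G=(\{|F|\le\epsilon\}\cap\Omega)\setminus\bigcup_i\mathcal B_i$, and fix $z\in\mathcal G$. Choose a row with $f_i(z)=F(z)$ and drop the index $i$. The set $\mathcal A=\mathcal A_\eta(z)$ is nonempty and flat. Let $H$ be a corresponding subspace.

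Take $\lambda\in\Lambda_k$ supported in $\mathcal A$, and put $w=\sum_j\lambda_jv_j$ and $b=\sum_j\lambda_jb_j$. Then $|\langle w,z\rangle-b|\le\eta$, and $|\langle w,z\rangle|\le L|w|$ because $z\in\Omega$. By the definition of $\kappa$,

$$\kappa\le|w|+|b|\le(1+L)|w|+\eta,$$

so $|w|\ge a$.

By Carathéodory's theorem in $H$, every point of $\operatorname{conv}\{P_Hv_j:j\in\mathcal A\}$ equals $P_Hw$ for such a $w$. Its norm is therefore at least $a-\tau\ge a/2$. Let $e\in H$ be the unit vector in the direction of the point of smallest norm. Then $\langle v_j,e\rangle\ge a/2$ for all $j\in\mathcal A$.

Let $\mathcal Y_z$ be the set of $y\in\mathbb R^D$ with

$$|P_Hy+e|\le a/8\qquad\text{and}\qquad|\langle P_{H^\perp}v_j,y\rangle|\le L\,|P_{H^\perp}v_j|\ \text{ for all }j\le p.$$

The two conditions are independent under $\gamma$. The second has probability at least $1-2p\exp(-L^2/2)\ge1/2$. The ball in the first contains a cube of side $a/(4\sqrt k)$, on which the Gaussian density of $H$ is at least $(2\pi)^{-\dim H/2}/3$. Since $\sqrt{2\pi k}\le L$,

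$$\gamma(\mathcal Y_z)\ge\omega:=\frac16\Big(\frac a{4L}\Big)^{k-1}.$$

For $y\in\mathcal Y_z$ we have $|\langle v_j,y\rangle|\le2L$ for all $j$, and

$$\langle v_j,y\rangle\le-a/2+a/8+L\tau=-a/4\qquad\text{for }j\in\mathcal A.$$

Put $z_\theta=z\cos\theta+y\sin\theta$, $\theta_0=48\epsilon/a$ and $\theta_1=\eta/(6L)$. Then

$$\ell_j(z_\theta)\le\ell_j(z)+L\theta^2/2+\langle v_j,y\rangle\sin\theta.$$

Let $\theta_0\le\theta\le\theta_1$, so that $\sin\theta\ge\theta/2$ and $L\theta/2\le a/16$. For $j\in\mathcal A$, the right-hand side is at most $\epsilon-a\theta/16\le-2\epsilon$. For $j\notin\mathcal A$, it is at most $-\eta+3L\theta\le-\eta/2$. Hence

$$F(z_\theta)<-\epsilon\qquad\text{for all }\theta\in[\theta_0,\theta_1].\tag{13}$$

*Step 4: Recurrence.* We use Gaussian rotations, as Kane (2011) does for polynomial threshold functions. Let $\mathcal E$ be the Borel set of all pairs $(z,y)$ that satisfy $|F(z)|\le\epsilon$ and (13). By Step 3 and Fubini's theorem, $(\gamma\otimes\gamma)(\mathcal E)\ge\omega\,\gamma(\mathcal G)$.

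The rotations

$$O_\theta(z,y)=(z\cos\theta+y\sin\theta,\ -z\sin\theta+y\cos\theta)$$

form a group and preserve $\gamma\otimes\gamma$. By definition, $\mathcal E\cap O_\theta\mathcal E=\emptyset$ for $\theta\in[\theta_0,\theta_1]$. So the sets $O_{l\theta_0}\mathcal E$, for integers $0\le l\le\theta_1/\theta_0$, are pairwise disjoint. This gives $(\gamma\otimes\gamma)(\mathcal E)\le\theta_0/\theta_1$, and therefore

$$\gamma(\mathcal G)\le\frac{288L\epsilon}{a\eta\omega}\le\frac\epsilon\eta\Big(\frac{CL^2}\kappa\Big)^k.\tag{14}$$

Adding (11), (12) and (14), and inserting (10), proves the theorem. ∎

**Proof of Theorem 4.** The upper bound is Theorem 3. For the lower bound let $W\sim\mathcal N(0,\Sigma)$. Taking all rows equal to $(W_1,W_2-t,\dots,W_p-t)$ with large $t$ shows that $Q_m\ge1/2$. Put $\epsilon=\max\{\kappa_{k+1},C_km^{-1/k}\}$, with $C_k$ as below. We may assume $\epsilon<1$.

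Let $\lambda$ attain $\kappa_{k+1}$, and relabel its support as $\{1,\dots,r\}$, where $r\le k+1$. Define

$$\mathcal L=\Big\{b\in\epsilon\mathbb Z^r:\ \|b\|_\infty\le2\sqrt r+1,\ \ \Big|\sum_j\lambda_jb_j\Big|\le3\epsilon\Big\}.$$

Some $\lambda_j$ is at least $1/r$. Given the other coordinates, $b_j$ takes at most $6r+1$ values. Hence $|\mathcal L|\le(C_k/\epsilon)^k\le m$ for a suitable $C_k$.

For $b\in\mathcal L$, take the row with entries $W_j-b_j$ for $j\le r$ and $W_j-t$ for $j>r$. Repeat rows until there are $m$. By Chebyshev's inequality, for large $t$ the event

$$\Big|\sum_j\lambda_jW_j\Big|\le2\epsilon,\qquad\max_{j\le r}|W_j|\le2\sqrt r,\qquad\max_{j>r}W_j\le t$$

has probability at least $1/3$.

On this event, rounding $(W_1,\dots,W_r)$ gives a point of $\mathcal L$ whose row has maximum at most $\epsilon$. Every row has maximum at least $\sum_j\lambda_j(W_j-b_j)\ge-5\epsilon$. Thus $|T(Y)|\le5\epsilon$, and $Q_m\ge1/(15\epsilon)$.

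For part 1, take $k=k^*$, or let $k\to\infty$ after $m\to\infty$ if $k^*=\infty$. In part 2, sufficiency follows in the same way. If instead $\kappa_k\le m^{-c}$ along a subsequence, then also $\kappa_{k+1}\le m^{-c}$, and the lower bound is a positive power of $m$. ∎

**Proof of Proposition 5.** Let $\vartheta=\epsilon^{-1}\log N$ and

$$T_\vartheta(y)=-\frac1\vartheta\log\sum_i\Big(\sum_je^{\vartheta y_{ij}}\Big)^{-1},$$

so that $|T_\vartheta-T|\le\epsilon$. For $r\le3$, the absolute values of the $r$th partial derivatives of $\vartheta^{-1}\log\sum_je^{\vartheta y_j}$ sum to at most $C\vartheta^{r-1}$. By the chain rule, the same holds for $T_\vartheta$.

Fix a smooth $\psi$ with $\mathbf 1_{(-\infty,0]}\le\psi\le\mathbf 1_{(-\infty,1]}$, and let $\chi=\psi((T_\vartheta-x-\epsilon)/\epsilon)$. Then

$$\mathbf 1\{T\le x\}\le\chi\le\mathbf 1\{T\le x+3\epsilon\},\qquad\sum|\partial^r\chi|\le C\epsilon^{-r}\log^{r-1}N.$$

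Replace the $\xi_l$ one at a time by independent Gaussian matrices $\zeta_l$ with the same mean and covariance. These satisfy

$$\mathbb E\|\zeta_l-\mathbb E\zeta_l\|_\infty^3\le C(\log N)^{3/2}\,\mathbb E\|\xi_l-\mathbb E\xi_l\|_\infty^3.$$

A third-order Taylor expansion gives $|\mathbb E\chi(S)-\mathbb E\chi(Y)|\le CB^3\epsilon^{-3}n^{-1/2}\log^{7/2}N$. Using this at $x$ and at $x-3\epsilon$, we get

$$\mathcal D_n(x)\le3A\epsilon+CB^3\epsilon^{-3}n^{-1/2}\log^{7/2}N.$$

For $Y'$, Gaussian interpolation replaces the last term by $C\varrho\,\epsilon^{-2}\log N$. Optimize over $\epsilon$ in each case. ∎

**Proof of Theorem 6.** *Part 1.* Take $k=\max\{1,\lceil(\log m/\log\log n)^{1/2}\rceil\}$. For $c_q\le1$ and large $n$ we have $k\le\lceil\log n\rceil$. Theorem 3 and (1) give

$$\log A_k(x)\le\frac{\log m}k+C_q(k+11)\log\log n\le C_q'\big(\sqrt{\log m\,\log\log n}+\log\log n\big).$$

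Thus $A_k(x)\le n^{C_q'\sqrt{c_q}+o(1)}$ in the first case and $A_k(x)\le n^{o(1)}$ in the second. Apply Proposition 5, with $c_q$ small enough.

*Part 2.* In the spirit of Nikodym's (1927) set, we attach a cone to every point of a fine lattice so that the union of the cones has small measure.

Put $t_l=n^{-2}(17/16)^{l-1}$. Let $J$ be the least integer with $t_{J+1}\ge2\sqrt n$, so that $J\asymp\log n$. Let $D=J\lceil5\log J\rceil$, and split $\{1,\dots,D\}$ into $J$ blocks $I_1,\dots,I_J$ of equal size.

Let $U$ be $n^{-1/2}$ times a sum of $n$ independent uniform vectors in $\{-1,1\}^D$. Its support $\mathcal L$ has $m=(n+1)^D$ points, so $\log m\asymp(\log n)^2\log\log n$.

For $b\in\mathcal L$, choose $u=u(b)\in[1,2)^D$ such that

$$b_j+t_lu_j\in t_l(\mathbb Z+\tfrac12)\qquad\text{for all }j\in I_l,\ l\le J.\tag{15}$$

Define the cone

$$\mathcal C_b=\Big\{y:\ \Big|\frac{y_j}{u_j}-\frac{y_1}{u_1}\Big|\le\frac{y_1}{20u_1},\quad j=2,\dots,D\Big\}.$$

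It is an intersection of $p=2(D-1)$ half-spaces. In the standard basis $(e_j)$, their outer normals are $\pm(e_j/u_j-e_1/u_1)-e_1/(20u_1)$. Let $v_{b1},\dots,v_{bp}$ be these vectors scaled to unit length, and set

$$S_{bj}=\langle v_{bj},U-b\rangle,\qquad Y_{bj}=\langle v_{bj},Z-b\rangle,\qquad Z\sim\gamma.$$

Then $S$ is a normalized sum of i.i.d. matrices with unit variances, and $B\le\sqrt D$.

Each unscaled normal has length at most $2$ and inner product $-1/20$ with $u$. Also $|u|\le2\sqrt D$. Hence every convex combination of the $v_{bj}$ in one row has length at least $1/(80\sqrt D)$. So (1) holds with $q=1$ for large $n$.

The row $b=U$ of $S$ vanishes, so $T(S)\le0$ always.

If $T(Y)\le0$, then $Z=b+y$ for some $b\in\mathcal L$ and $y\in\mathcal C_b$. Put $t=y_1/u_1\ge0$, so that $|y_j-tu_j|\le t/10$ for all $j$. There are three cases.

- If $t<t_1$, then $Z_1$ is within $2n^{-2}$ of one of $n+1$ fixed points. This has probability $O(1/n)$.
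- If $t\ge t_{J+1}$, then $Z_1\ge\sqrt n$. This also has probability $O(1/n)$.
- If $t_l\le t<t_{l+1}$, then for all $j\in I_l$,
$$|Z_j-b_j-t_lu_j|\le\frac{t_l}8+\frac{17t_l}{160}<\frac{t_l}4.$$
By (15), every $Z_j$ with $j\in I_l$ is then within $t_l/4$ of $t_l(\mathbb Z+\frac12)$. This event does not depend on $b$.

The density of $|Z_j|/t_l$ is decreasing. For each integer $r\ge0$, the interval $[r+\frac14,r+\frac34]$ therefore has at most twice the mass of $[r,r+\frac14]$. So each coordinate satisfies the last condition with probability at most $2/3$. The whole block does so with probability at most $(2/3)^{5\log J}\le J^{-2}$.

Summing over $l$ gives $\mathbb P(T(Y)\le0)\le1/J+O(1/n)\to0$. ∎
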